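# Convergent Local Search for the Traveling Salesman Problem with Uniform Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighborhood structure under which every locally optimal traveling salesman tour is globally optimal, for all costs, must have factorially large neighborhoods. We ask how large they must be if this is required only for almost all costs. Let the edge costs of the symmetric problem on $n$ cities be independent and uniform on $[0,1]$. For any fixed $\beta>24/25$, we prove that with probability tending to one, improving exchanges of at most $n^\beta$ edges lead from every starting tour to the optimal tour. Conversely, for fixed $\alpha<1/10$, any structure chosen independently of the costs, with neighborhoods of size at most $\exp(n^\alpha)$, has a non-optimal local optimum with probability tending to one. In the same model, if local optima need only be within a factor $1+o(1)$ of optimal, then quasi-polynomial neighborhoods suffice and polynomial ones do not.

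## I. Introduction

Neighborhood search moves from a feasible solution to a better neighboring one until no such move exists. Its designer must decide how many solutions to call neighbors. Small neighborhoods are cheap to examine, while large ones leave fewer places to get stuck.

Savage, Weiner and Krone (19) settled this question for linear costs when the search must reach the optimum from every start and for every cost vector. The neighborhood of a solution $s$ must then contain the set $O(s)$ of vertices adjacent to $s$ on the polytope of solutions. For the traveling salesman problem this set has at least $\lfloor (n-2)/2\rfloor!$ members (22). There are even instances with arbitrarily bad tours that cannot be improved by exchanging fewer than $3n/8$ edges (17).

Small exchanges nevertheless do well in experiments (12). The report (19) ends by suggesting that a search of a small fraction $f$ of $O(s)$ may find the global optimum with probability far above $f$. This raises the question of how large a neighborhood must be in order to be exact, or nearly so, on a typical instance.

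The probabilistic results known to us concern approximation or counting. For random points in a square, 2-exchange optima are within a constant factor of optimal (5), and larger exchanges give a factor $1+\epsilon$ (6). For independent uniform costs, the expected ratio of the 2-exchange method is at most about $\sqrt n$ (8), and the expected number of its local optima is bounded in (13). In the latter model we know of no earlier proof that exchanges of $o(n)$ edges make all local optima optimal, or even asymptotically optimal.

Our main result is that, for independent uniform costs, the smallest cost-independent neighborhoods that give convergence from every start with high probability have size between $\exp(n^{0.09})$ and $\exp(n^{0.97})$. The upper bound is attained by ordinary edge exchanges. It confirms the suggestion of (19) for this problem: the fraction $f$ can be at most $n^{-(1/2-o(1))n}$ while the probability of success tends to one. We also show that the size needed for all local optima to be asymptotically optimal lies between $\exp((\ln n)^{2-o(1)})$ and $\exp((\ln n)^{O(1)})$.

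## II. The Random Problem and Neighborhood Search

A *tour* is a Hamilton cycle of the complete graph on $n$ cities. We identify sets of edges with their incidence vectors. After rescaling, the costs $c_e$ are independent and uniform on $[0,n]$. The cheapest tour is $T^*$. We ignore ties, which have probability zero.

**Definition:** A *neighborhood structure* $N$ assigns to each tour $T$ a set of tours $N(T)$, without reference to the costs. Its *size* is $\max_T|N(T)|$. A tour $T$ is *locally optimal* if no member of $N(T)$ is cheaper. The structure is *convergent* for $c$ if $T^*$ is its only local optimum.

**Definition:** The *$k$-exchange* structure is $N_k(T)=\{S:|S\setminus T|\le k\}$. Its local optima are called *$k$-optimal*.

**Notation:** We write $L=\ln n$ and assume $n$ large. The symbol $\tilde O$ hides a fixed power of $L$. An event holds *with high probability* (whp) if it fails with probability $o(1)$, and *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$.

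For a fixed set $A$ of $j$ edges,
$$\Pr[c(A)\le sj]\le (sj/n)^j/j!\le (es/n)^j. \tag{2.1}$$
A union bound over all tours, using the middle expression, gives $c(T^*)\ge n/2$ whp.

Section III compares tours with two relaxations. Section IV shows that all $k$-optimal tours have nearly optimal cost. Section V deduces convergence, and Section VI gives the lower bounds.

## III. Two Relaxations

A *2-matching* is a spanning subgraph with all degrees at most 2. The components of a 2-matching $S$ are cycles and exactly $n-|S|$ paths, where an isolated city counts as a path. Put
$$D_0=6L^3,\qquad D=(L+1)D_0 .$$

We first state a patching lemma of a familiar kind (9, 11). A proof by Pósa's rotations (18) is in the appendix.

**Lemma 1:** With overwhelming probability the following hold.

(a) In the graph $G_1$ of edges of cost at most $L^2$, every set $A$ of at most $n/10$ cities has at least $8|A|$ neighbors outside $A$.

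(b) Every 2-matching with $r$ components can be made into a tour by deleting edges and adding at most $3Lr$ edges, of total cost at most $D_0r$.

Apply (b) to a tour with one edge removed. It follows that, for $k\ge 3L$, every edge of a $k$-optimal tour costs at most $D_0$. In particular this holds for $T^*$.

Let $G$ be the graph of edges of cost at most $D$, together with their costs. The next lemma says that $G$ is unlikely to contain many edges which can be predicted from the rest of it.

**Lemma 2:** Assign to each graph with costs $G'$ a list $\mathcal L(G')$ of at most $Q$ sets of $h$ edges. Then for every function $F\ge0$,
$$\mathbb E\sum_{H\subseteq G,\ H\in\mathcal L(G-H)}F(G-H)\le Q\,(2D/n)^h\,\mathbb E F(G).$$
The same holds with any threshold at most $n/2$ in place of $D$.

**Proof:** Let $p=D/n$ and fix $H$. The graph $G-H$ is independent of the costs on $H$. So the expected term for $H$ equals $(p/(1-p))^h$ times the expectation of $F(G)$ on the event that $H\cap G=\emptyset$ and $H\in\mathcal L(G)$. Sum over $H$. QED

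The first relaxation is the diluted problem of Wästlund (21). Give each edge of $G$ the weight $w_e=D-c_e$. Let $M(G)$ be the 2-matching of $G$ of greatest weight. For a tour $T\subseteq G$ put
$$\operatorname{gap}(G,T)=w(M(G))-w(T).$$
If $T^*\subseteq G$, then $c(T)-c(T^*)\le\operatorname{gap}(G,T)$. We use the same notation for subgraphs of $G$.

The second relaxation is the linear program
$$\min c\cdot x\quad\text{subject to}\quad \sum_{e\ni v}x_e=2\ \text{ for all } v,\qquad 0\le x\le1 .$$
Its vertices have entries in $\{0,\frac12,1\}$, and the edges of value $\frac12$ form vertex-disjoint odd cycles (3). Let $x^*$ be the optimum.

To select a unique optimal basis, perturb the right-hand side by a fixed, small, generic vector. The basis consists of a set $B$ of $n$ edges with linearly independent columns and a set $U$ of nonbasic edges of value 1. Define $y$ by $y_u+y_v=c_{uv}$ on $B$, and put $r_{uv}=c_{uv}-y_u-y_v$. Among the bases feasible for the perturbed program, the optimal one is characterized by $r<0$ on $U$ and $r>0$ outside $B\cup U$. For every $x$ with $0\le x\le 1$,
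$$c\cdot x=c\cdot x^*+\sum_v y_v\Big(\sum_{e\ni v}x_e-2\Big)+\sum_e|r_e|\,|x_e-x^*_e|. \tag{3.1}$$

**Lemma 3:** With overwhelming probability, $\max_v|y_v|\le L^3$ and $c(T^*)-c\cdot x^*=\tilde O(\sqrt n)$.

**Proof:** Assume the conclusions of Lemma 1. For $s\ge0$ let $Y_s^+=\{v:y_v>s\}$ and $Y_s^-=\{v:y_v<-s\}$. If $x^*_{uv}>0$ then $y_u+y_v\ge c_{uv}\ge0$. Thus all edges of $x^*$ at $Y_s^-$ lead to $Y_s^+$, and the degree constraints give $|Y_s^-|\le|Y_s^+|$. In particular $|Y_s^-|\le n/2$.

Let $A\subseteq Y^+_{s+L^2}$ with $|A|\le n/10$. At most $2|A|$ of its $G_1$-neighbors are joined to $A$ by an edge with $x^*_e=1$. The others lie in $Y_s^-$, since $r_e\ge0$ when $x_e^*<1$. Hence $6|A|\le|Y_s^-|$. This excludes $|A|=\lfloor n/10\rfloor$, so we may take $A=Y^+_{s+L^2}$ and obtain $|Y^+_{s+L^2}|\le|Y_s^+|/6$. The bound on $y$ follows. It implies that $x^*$ is supported on $G$.

Let $t=\lceil L\sqrt{nD}\rceil$, and suppose that $M=M(G)$ has at least $t$ cycles. Let $H$ consist of one edge from each of $t$ cycles, and let $W$ be the set of their $2t$ ends. Then $M-H$ is the heaviest 2-matching of $G-H$ with degrees at most 1 on $W$. Each edge of $H$ joins the two ends of one of its paths. So $G-H$ and $W$ determine $H$. By Lemma 2 this event has probability at most
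$$\binom n{2t}(2D/n)^t\le (e^2/2L^2)^t .$$
The same bound applies to the event that $x^*$ is supported on $G$ and has at least $t$ cycles of value $\frac12$. In that case $x^*-\frac12H$ is the optimum on $G-H$ with right-hand side $\frac32$ on $W$, and its edges of value $\frac12$ determine $H$.

Suppose neither event occurs. Replace each cycle of value $\frac12$ in $x^*$ by its heaviest matching. By averaging over maximum matchings, this loses weight at most $D/2$ per cycle. So $w(M)\ge nD-c\cdot x^*-tD/2$. Patching $M$ gives
$$c(T^*)\le c(M)+D_0(n-|M|+t)\le nD-w(M)+D_0t\le c\cdot x^*+2tD .$$
QED

**Lemma 4:** For $E\ge 0$, the expected number of tours $T\subseteq G$ with $\operatorname{gap}(G,T)\le E$ is at most $\exp(3\sqrt{nE})$.

**Proof:** A family of sets *shatters* $I$ if its intersections with $I$ include every subset of $I$. A finite family has no more members than it has shattered sets (16). We apply this to the 2-matchings of $G$ whose weight is within $E$ of the maximum.

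Fix a set $I$ of $d$ edges and all costs outside $I$. Suppose $I\subseteq G$ is shattered. For $J\subseteq I$, let $b_J$ be the greatest weight outside $I$ of a 2-matching that meets $I$ in $J$. Then the numbers $b_J+w(J)$ lie in an interval of length $E$.

Let $w$ and $w'$ be two weight vectors on $I$ with this property. Comparing $J=\{e:w_e>w'_e\}$ with $I\setminus J$ under both vectors gives $\|w-w'\|_1\le2E$. Such vectors therefore occupy volume at most $(4E)^d/d!$. The expected number of shattered sets is at most
$$\sum_d\frac{(n^2/2)^d}{d!}\cdot\frac{(4E/n)^d}{d!}\le\exp(2\sqrt{2nE}).$$
QED

## IV. The Cost of a Local Optimum

If $T$ has a large gap, then exchanging a small part of $T$ for a part of $M(G)$ gains weight. The exchange may, however, split the tour into so many cycles that patching consumes the gain. We must exclude this for all tours at once.

We shall show that when it happens, one new edge from each cycle can be deleted from $G$ and afterwards predicted. By Lemma 2, this cannot be repeated often. The argument is a form of entropy compression, in the spirit of (14).

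Let $L^2\le k\le n$, and put $\kappa=\lfloor k/(4L)\rfloor$ and $q=\lceil n/\kappa\rceil$. Fix an ordering of all edges. The following construction applies to any graph with costs $G$ and any tour $T\subseteq G$. Write $M=M(G)$.

At each city there are at least as many edges of $T\setminus M$ as of $M\setminus T$. Using the ordering, give each edge of $M\setminus T$ at that city its own *partner* in $T\setminus M$ there. Form a multigraph $\Lambda$ whose *nodes* are the edges of $T\setminus M$. Its *links* are the edges of $M\setminus T$, each joining its two partners. All degrees in $\Lambda$ are at most 2.

List the components of $\Lambda$ in order of their least nodes, and list the nodes of each component along its path or cycle. Cut the list into at most $q$ consecutive nonempty *blocks* $R_i$, of at most $\kappa$ nodes each. Let $A_i$ be the set of links with both ends in $R_i$. At most $2q$ links join different blocks.

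The graph $S_i=(T\setminus R_i)\cup A_i$ is a 2-matching. It has $p_i=|R_i|-|A_i|$ paths, and this is also the number of path components of $\Lambda[R_i]$. Let $\gamma_i$ be the number of cycles of $S_i$. Each of them contains an edge of $A_i$.

**Definition:** Block $i$ is *obstructed* if $\gamma_i\ge L(p_i+1)$. The set $H(G,T)$ consists of the least edge of $A_i$ on each cycle of $S_i$, for all obstructed blocks $i$.

**Lemma 5:** Given $T$, an integer $h\ge1$ and a graph with costs $G'$, there are at most $(Cn^2q/h^2)^h$ sets $H$ of size $h$ such that $H=H(G,T)$ for some $G$ with $G-H=G'$. Here $C$ is an absolute constant.

**Proof:** We may assume $h\le n$. We recover $H$ from three pieces of information.

*1. The degrees of $H$.* There are at most $\binom{n+2h-1}{2h}\le(3en/2h)^{2h}$ choices. They determine $M-H$, which is the heaviest subgraph of $G'$ with degree at most $2-\deg_H(v)$ at each city $v$. They therefore determine $T\setminus M$.

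*2. The partners at cities touched by $H$.* For each edge of $T\setminus M$ at such a city, record whether it is the partner of an edge of $H$, of the other edge of $M\setminus T$ there, or of nothing. There are at most $9^{2h}$ choices. We now know $\Lambda-H$ and the $2h$ places where links of $H$ were attached.

*3. The obstructed blocks.* For such a block, the components of $\Lambda[R_i]-H$ are of three kinds.

- At most $2p_i$ of them contain an end of a path of $\Lambda[R_i]$. Record each, with its index $i$, as a subpath of $\Lambda-H$.
- Some are cycles. They are exactly the cycles of $\Lambda-H$ whose least nodes lie in a certain interval. Record $i$ and the interval.
- Each remaining one has lost a link of $H$ at both ends, and so is a whole component of $\Lambda-H$. There are at most $h$ such components in all of $\Lambda-H$. Label each with a block index, or leave it unlabeled.

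The first two kinds require at most $\sum(2p_i+1)\le 2h/L$ records, where the sum is over obstructed blocks. Each record has $n^{O(1)}$ values, so there are $e^{O(h)}$ choices in all. The labels have at most $(q+1)^h$ values.

For each obstructed block we now know $R_i$ and $A_i\setminus H$, and hence $S_i-H$. We also know which cities are ends of edges of $H\cap A_i$. Each of these edges joins the two ends of a path of $S_i-H$, so $H$ is determined. Multiplying the numbers of choices gives the bound. QED

**Theorem 1:** Let $L^2\le k\le n$. Whp every $k$-optimal tour $T$ satisfies
$$c(T)-c(T^*)\le\tfrac12\,nL^8k^{-1/4}\le L^8k^{-1/4}\,c(T^*).$$

**Proof:** Put $t=\lceil L\sqrt{nqD}\rceil$ and $E_0=D(t+3q)$. For a tour $T\subseteq G$, consider the following process. While $\operatorname{gap}(G,T)>E_0$ and $|H(G,T)|\ge t$, replace $G$ by $G-H(G,T)$. The process *succeeds* if it stops with gap at most $E_0$.

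We first show that, under the conclusions of Lemma 1, it succeeds for every $k$-optimal tour $T$. Consider any stage. The 2-matching $S_i$ has at most $\kappa$ components. Patching it in the original instance gives a tour with at most $\kappa+3L\kappa\le k$ edges outside $T$. That tour is no cheaper than $T$, so $c(R_i)-c(A_i)\le D_0(p_i+\gamma_i)$. Hence
$$w(A_i)-w(R_i)=c(R_i)-c(A_i)-Dp_i\le D_0(\gamma_i-Lp_i).$$
This is at most $D_0\gamma_i$ for an obstructed block and at most $D$ for any other. Adding the links between blocks, we obtain
$$\operatorname{gap}(G,T)\le D_0|H(G,T)|+3qD .$$
Thus a gap above $E_0$ forces $|H(G,T)|\ge t$, and the process can stop only by succeeding.

Now let $\nu_h$ be the expected number of tours, $k$-optimal or not, for which the process succeeds after deleting $h$ edges in all. Lemma 4 gives $\nu_0\le\exp(3\sqrt{nE_0})$. For $h>0$, fix $T$ and the size $j$ of the first deleted set. Apply Lemma 2 with the lists of Lemma 5, taking $F$ to indicate success after $h-j$ deletions. Summing over $T$ and $j$ gives
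$$\nu_h\le\sum_{j=t}^h\Big(\frac{2CnqD}{j^2}\Big)^j\nu_{h-j}\le\sum_{j=t}^h e^{-2j}\nu_{h-j}.$$
By induction $\nu_h\le e^{-h}\nu_0$. So whp no successful process deletes more than $4\sqrt{nE_0}$ edges.

Deleting one edge lowers $w(M(G))$ by at most $D$. Therefore every $k$-optimal tour has original gap at most $E_0+4D\sqrt{nE_0}$. Since $q=O(nL/k)$ and $D=O(L^4)$, we have $E_0=O(nL^{7.5}k^{-1/2})$. The gap is thus $O(nL^{7.75}k^{-1/4})$. Finally, $c(T^*)\ge n/2$ whp. QED

In particular, for $k=\lceil L^{33}\rceil$ all local optima are whp within a factor $1+o(1)$ of optimal.

## V. Convergent Neighborhood Search

To pass from Theorem 1 to convergence, we show that a nearly optimal tour shares almost all its edges with $T^*$. Aldous (1) proved a qualitative statement of this type for the assignment problem, and the sharp rate for tours is predicted in (2). Any polynomial rate serves our purpose, and we prove one here. The proof conditions on the optimal basis, as in (7), and varies one cost at a time, as in the isolation lemma (4, 15).

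**Lemma 6:** Let $1\le E\le n$. Whp every tour with $c(T)\le c\cdot x^*+E$ satisfies $\|T-x^*\|_1=\tilde O(n^{5/6}E^{1/6})$.

**Proof:** Put
$$m=\lceil2L\sqrt{nE}\rceil,\quad \mu=\lceil L^2(n/m)^{2/3}\rceil,\quad K=L^8\mu m,\quad \eta=\frac{4nL^2}{m\mu^2},\quad \rho=2L\eta .$$
We may assume $m\le n$, since otherwise the claim is trivial. We prove the bound $K$. The plan is to show that a more distant tour would make too many coordinates of $x^*$ cheap to change.

*Step 1: three likely events.*

(i) Fix all costs but $c_e$. A basis that is optimal with $e$ nonbasic at 0 stays optimal as $c_e$ increases. One with $e\in U$ stays optimal as $c_e$ decreases. So $e$ is nonbasic with $|r_e|\le\sqrt{E/n}$ with probability at most $2\sqrt{E/n}/n$. By Markov's inequality, whp there are at most $L\sqrt{nE}$ such edges. By (3.1), each tour in question then differs from $x^*$ on at most $m$ nonbasic edges.

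(ii) Let $s=2\lceil50L^3\rceil$. By (2.1), every path of $s$ edges costs at least $s/10$, except with probability at most $n(e/10)^s$.

(iii) Call $e$ *flexible* if some feasible $x$ has $c\cdot x\le c\cdot x^*+\rho$ and $|x_e-x^*_e|\ge\frac12$. As a function of $c_e$, the optimal value is concave with slopes in $\{0,\frac12,1\}$, so it has at most two breakpoints. If $e$ is flexible, then $c_e$ is within $2\rho$ of one of them. The expected number of flexible edges is therefore at most $4\rho n$. Since $4\rho n/(2\mu m)\le16/L^3$, whp there are fewer than $2\mu m$.

Now condition on $B$, $U$ and the costs of their edges. This determines $x^*$ and $y$. The remaining costs are independent, with $c_{uv}$ uniform on $[\max(0,y_u+y_v),n]$. Call the conditioning *bad* if all of the following hold:

- $\max|y_v|\le L^3$;
- the paths in $B$ satisfy (ii);
- some tour $T$ with $\|T-x^*\|_1\ge K$ differs from $x^*$ on at most $m$ nonbasic edges.

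By (i), (ii) and Lemma 3, it is enough to prove that bad conditionings have probability $o(1)$. By (iii), it is enough to show that each of them whp produces $2\mu m$ flexible edges. Fix a bad conditioning, and choose $T$ as a function of it.

*Step 2: long paths in the basis.* Take $2|T_e-x^*_e|$ copies of each edge $e$. Call them *steps*, and give them the sign of $T_e-x_e^*$. Each city meets equally many positive and negative steps, at most four of each. So the steps split into closed walks with alternating signs.

Each of these walks contains a nonbasic edge, since the columns of $B$ are independent. Removing the nonbasic steps leaves at most $2m$ walks in $B$. They never immediately retrace an edge, and they use each edge at most twice. A component of $B$ contains at most one cycle. Hence each walk is a path, or consists of a path to the cycle, at most two turns around it, and a path away from it. We can therefore cut the walks into at most $10m$ directed paths, with at least $2K-2m$ steps in all.

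These paths contain at least $K/s$ disjoint stretches of $s$ steps. In a stretch, the alternating sum of the costs $c_{uv}=y_u+y_v$ telescopes, and has absolute value at most $2L^3\le s/50$. So its $s/2$ negative steps cost at least $s/25$ in total. In each stretch, mark one negative step $a\to b$ of cost at least $1/20$.

Classify the marked steps by $\lfloor20y_b\rfloor$, and keep only the largest class. It has at least $K/(41L^3s)\ge L\mu m$ members. Any two of them, $a\to b$ and $a'\to b'$, satisfy
$$y_b+y_{a'}\ge y_{b'}-\tfrac1{20}+y_{a'}\ge0. \tag{5.1}$$

Since $L\mu m/(12\mu)-10m\ge m$, we can select $m$ subpaths with no step in common, each containing $12\mu$ of the marked steps. Call them *runs*. In each run choose $\mu$ *entrances* among the initial cities of its first $4\mu$ marked steps. Choose $\mu$ *exits* among the final cities of its last $4\mu$ marked steps. A city meets at most four negative steps, so by Hall's theorem all $2\mu m$ chosen cities can be taken distinct.

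*Step 3: joining the runs.* Draw an arc from one run to another if some edge outside $B\cup U$ with $r_e\le\eta$ joins an exit of the first to an entrance of the second. Of the $\mu^2$ candidate edges, at most $2\mu$ lie in $B$ and at most $2\mu$ in $U$. By (5.1), each of the others qualifies with probability at least $\eta/n$. So the arcs appear independently, each with probability at least $1-\exp(-2L^2/m)\ge L^2/m$.

The union bound that proves Lemma 1(a) shows that whp every set of $j\le m/10$ runs has at least $8j$ out-neighbors and $8j$ in-neighbors. Each run then reaches more than half of the runs within $L$ arcs, and is reached by more than half within $L$ arcs. Hence each run lies on a directed cycle of at most $4L$ arcs.

Follow such a cycle, crossing each run from the entrance used to the exit used. This is an alternating closed walk in which the joining edges are positive. Add $\frac12$ to $x^*$ for each positive step or joining edge, and subtract $\frac12$ for each negative step. The result is feasible, because on $B$ it lies between $x^*$ and $T$. By (3.1) its cost is at most $c\cdot x^*+\rho$.

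Thus the middle $4\mu$ marked steps of every run lie on flexible edges. An edge carries at most two steps, so there are at least $2\mu m$ flexible edges. QED

We can now prove the convergence result.

**Theorem 2:** Fix $\beta>24/25$. If $k\ge \lfloor n^\beta\rfloor$, then whp the $k$-exchange structure is convergent.

**Proof:** Increasing $k$ can only remove local optima, so we may take $\beta<1$ and $k=\lfloor n^\beta\rfloor$. By Theorem 1 and Lemma 3, whp every $k$-optimal tour costs at most $c\cdot x^*+\tilde O(n^{1-\beta/4})$. By Lemma 6, every such tour $T$, including $T^*$, is within distance $\tilde O(n^{1-\beta/24})$ of $x^*$. Since $1-\beta/24<\beta$, we have $T^*\in N_k(T)$. Hence $T=T^*$. QED

**Corollary:** Let $k=\lfloor n^{0.965}\rfloor$. Whp the structure $N_k(T)\cap O(T)$ is convergent. It has size at most $\exp(n^{0.97})$, and so contains at most a fraction $n^{-(1/2-o(1))n}$ of $O(T)$. Moreover, whp every sequence of improving $k$-exchanges has length at most $\exp(n^{0.97})$.

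**Proof:** Suppose $S\in N_k(T)$ is cheaper than $T$. The tours that contain $S\cap T$ and lie in $S\cup T$ are the vertices of a face of the tour polytope, and all belong to $N_k(T)$. By Theorem 1 of (19), some vertex adjacent to $T$ on this face is cheaper than $T$. It belongs to $O(T)$. So $N_k$ and $N_k\cap O$ have the same local optima.

There are at most $n^{4k}$ choices for the removed and added edges of an exchange. This bounds the size, and the fraction follows from $|O(T)|\ge\lfloor(n-2)/2\rfloor!$ (22). A given nontrivial exchange alters the cost by at most $n^{-4k}$ with probability at most $2n^{-4k-1}$. So whp every improvement exceeds $n^{-4k}$. No tour costs more than $n^2$, so there are at most $n^{4k+2}$ improvements. QED

## VI. Lower Bounds on Neighborhood Size

We now consider arbitrary structures. We shall find a tour, other than $T^*$, that would be optimal after a very small change in the costs. To show that it is locally optimal, we need to know that an optimal tour is rarely almost tied with a nearby tour.

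**Lemma 7:** Fix $0<\alpha<1/10$. Let $\ell=\lceil n^\alpha\rceil$ and $0<\epsilon=\tilde O(\ell/n)$. Whp no tour $S\ne T^*$ has both $|S\setminus T^*|\le\ell$ and $c(S)\le c(T^*)+\epsilon$.

**Proof:** We shall show that such a tour contains an edge whose position is partly predictable, and whose cost lies in a predictable interval of length $\epsilon$. Put $\lambda=n^{-1/5}$ and $\eta=3\ell\lambda$.

*Step 1: a digraph without negative cycles.* Call the edges outside $T^*$ *chords*. Give all edges independent penalties $\xi_e$, uniform on $\{\lambda,2\lambda\}$. Let $\tilde c_e=c_e+\xi_e$ on chords and $\tilde c_e=c_e$ on $T^*$. Let $\tilde x$ be the optimum of the linear program for $\tilde c$.

A chord is *active* if $\tilde x_e>0$, and *idle* otherwise. Let $Z$ be the set of ends of active chords. At every city outside $Z$, the vector $\tilde x$ agrees with $T^*$. Raising the cost of an idle chord changes none of $T^*$, $\tilde x$ and $Z$.

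Put $\Delta=c(T^*)-c\cdot x^*+\max|y_v|$. Since $\tilde c\cdot\tilde x\le c(T^*)$ and $c\cdot\tilde x\ge c\cdot x^*$, there are at most $2\Delta/\lambda$ active chords.

Form a digraph with nodes $v^+$ and $v^-$ for each $v\notin Z$. For $u,v\notin Z$, a chord $uv$ gives arcs $u^+\to v^-$ and $v^+\to u^-$ of length $\tilde c_{uv}$. A tour edge $uv$ gives arcs $u^-\to v^+$ and $v^-\to u^+$ of length $-c_{uv}$.

For a simple directed path or cycle, let $z$ count its uses of chords positively and of tour edges negatively. Its length is $\tilde c\cdot z$. For a cycle, $\tilde x+z/2$ is feasible, so the length is nonnegative. For a path, (3.1) applied to $T^*+z/2$ gives $c\cdot z\ge-2\Delta$. A path of length at most 0 therefore has at most $2\Delta/\lambda$ chord arcs.

Let $\phi(b)\le0$ be the least length of a walk, possibly empty, that ends at the node $b$. For $u\notin Z$, let $P_u$ be a simple path attaining $\phi(u^+)$. For $u\in Z$, let $P_u$ be empty. The number of active chords, $|Z|$ and $|P_u|$ are always $O(n)$. So by Lemma 3 each has expectation $\tilde O(\sqrt n/\lambda)=\tilde O(n^{7/10})$.

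*Step 2: two unlikely events.* Say that a chord is *near* $u$ if it lies on a walk to $u^+$ of length at most $\phi(u^+)+\eta$.

Fix all data except $c_g$. Consider two values $c'<c''$ at both of which $g$ is a chord near $u$ and is not on $P_u$. Raising $c_g$ from $c'$ to $c''$ changes only the arcs of $g$, and leaves $\phi(u^+)$ unchanged. The walk that makes $g$ near $u$ at $c''$ has length at most $\phi(u^+)+\eta-(c''-c')$ at $c'$. Hence $c''-c'\le\eta$. The expected number of chords near $u$ is therefore at most $\mathbb E|P_u|+\eta n/2$.

Call an edge *special* if its ends can be named $u,v$ so that one of the following holds:

- $v$ or a tour-neighbor of $v$ lies in $Z$;
- a tour-neighbor of $v$ is an end of a chord near $u$.

The expected number of special edges is $\tilde O(n^{17/10})+O(\eta n^2)=O(\eta n^2)$.

Call a chord $f$ *critical* if $c_f\le n/2$ and $f$ lies on a tour of cost at most $c(T^*)+\epsilon$. Given the other costs, the values of $c_f$ that make $f$ critical lie in an interval of length $\epsilon$. Define two events.

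- $\mathcal A_f$: the edge $f$ is critical and idle, and is special for all larger values of $c_f$.
- $\mathcal B_f$: the edge $f$ is critical and active, and $\xi_f=2\lambda$.

If the other data permit $\mathcal A_f$, then $f$ is special whenever $c_f>n/2$. So $\Pr[\mathcal A_f]\le(2\epsilon/n)\Pr[f\text{ special}]$.

Suppose $\mathcal B_f$ holds at $c_f=c'$. Then $f$ is also an active chord when $\xi_f=\lambda$ and $c_f\in[c',c'+\lambda]$, because $T^*$ is unchanged and $\tilde c_f$ has not increased. So $\Pr[\mathcal B_f]\le(\epsilon/\lambda)\Pr[f\text{ active}]$. Altogether
$$\sum_f\big(\Pr[\mathcal A_f]+\Pr[\mathcal B_f]\big)=\tilde O(\ell^2n^{-1/5}+\ell n^{-1/10})=o(1). \tag{6.1}$$

*Step 3: a near tie forces one of these events.* Suppose that $S$ exists and that all edges of $T^*$ cost at most $D$. Then all chords of $S$ are critical. The symmetric difference of $S$ and $T^*$ splits into alternating closed trails. On one of them, $C$, the cost of the chords minus the cost of the tour edges is at most $\epsilon$.

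Choose $C$ and a chord $f_0$ of $C$ without looking at the penalties. With probability $\frac12$ we have $\xi_{f_0}=2\lambda$. By (6.1), it suffices to show that some $\mathcal A_f$ or $\mathcal B_f$ then occurs.

Case 1: $f_0$ is active. Then $\mathcal B_{f_0}$ occurs.

Case 2: $f_0$ is idle and $C$ meets $Z$. If all chords of $C$ are idle, one of them has an end in $Z$. Otherwise some idle chord of $C$ is separated from an active chord by a single tour edge. In both situations an idle chord $f$ of $C$ is special, and remains so as its cost rises. So $\mathcal A_f$ occurs.

Case 3: $C$ avoids $Z$. Its chords are idle. Its two orientations give two closed walks in the digraph, each of length at most $\epsilon+2\ell\lambda\le\eta$. Take a shortest walk to a node on one of them, and stop at its first node $b$ lying on either. This initial part has length $\phi(b)$ and uses no edge of $C$.

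Continue from $b$ around the closed walk containing it. Stop just before its last chord arc $u^+\to v^-$, and put $f=uv$. The omitted part leads from $u^+$ to $b$, so its length is at least $\phi(b)-\phi(u^+)$. The walk we have built therefore has length at most $\phi(u^+)+\eta$.

This walk avoids $f$ and uses every other chord of $C$. In particular it uses the chord that follows $f$ on $C$, which has an end at a tour-neighbor of $v$. So $f$ is special. Raising $c_f$ leaves the length of the walk unchanged and cannot lower $\phi(u^+)$. So $\mathcal A_f$ occurs. QED

**Theorem 3:** Fix $0<\alpha<1/10$, and let $N$ be any neighborhood structure of size at most $\exp(n^\alpha)$. Then whp $N$ is not convergent.

**Proof:** Fix a constant $\omega>0$ and put $a=\omega/n$. Let $\sigma_T$ multiply the costs of the edges of $T$ by $1+a$. This map multiplies volume by $(1+a)^n$. Call $T$ *stable* if it is optimal for $\sigma_T^{-1}c$. Equivalently,
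$$(1+a)\,c(S\setminus T)\ge c(T\setminus S)\quad\text{for all tours }S.$$

We first find a stable tour other than $T^*$. Consider the cost vectors for which the edges of $T$ cost at most $n/2$ and $T$ is optimal for $\sigma_Tc$. The map $\sigma_T$ sends them into the event $T^*=T$. So their probability is at most $(1+a)^{-n}\Pr[T^*=T]$. Summing over $T$, we see that $T^*$ is optimal for $c'=\sigma_{T^*}c$ with probability at most $e^{-\omega}+o(1)$. Otherwise some $T\ne T^*$ is optimal for $c'$. Since $c\le c'\le(1+a)c$, this tour is stable.

It remains to show that whp every stable tour is locally optimal. Change variables by $\sigma_T$ for each $T$. The expected number of stable tours that are not locally optimal is then at most $e^\omega$ times the probability that
$$c(S\setminus T^*)<(1+a)\,c(T^*\setminus S)\quad\text{for some }S\in N(T^*). \tag{6.2}$$
To bound this probability we may assume that all edges of $T^*$ cost at most $D$. Let $j=|S\setminus T^*|$ and $\ell=\lceil n^\alpha\rceil$.

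Case 1: $j\le\ell$. Then $S\neq T^*$ and $c(S)\le c(T^*)+aD\ell$. By Lemma 7 this has probability $o(1)$.

Case 2: $j>\ell$. Then $c(S\setminus T^*)\le2Dj$. Fix $T$, a tour $S\in N(T)$, and the costs on $T$. The event $T^*=T$ is increasing in the remaining costs, and the event $c(S\setminus T)\le2Dj$ is decreasing. By Harris's inequality (10) they are negatively correlated. Using (2.1) and summing over $S$ and $T$, this case has probability at most $e^\ell(2eD/n)^\ell=o(1)$.

So (6.2) has probability $o(1)$, and $N$ is convergent with probability at most $e^{-\omega}+o(1)$. The constant $\omega$ was arbitrary. QED

For much smaller structures, some local optimum is far from optimal in cost.

**Theorem 4:** Let $d$ be an integer with $1\le d\le L/(1000\ln L)$, and let $N$ have size at most $n^d$. Whp $N$ has a local optimum of cost at least $n^{1/(200d)}c(T^*)$.

**Proof:** Put $\ell=10d$ and $K=n^{1/(100d)}\ge L^{10}$. Let $G'$ be the graph of edges of cost at most $2\ell K$. Call a cycle of $G'$ *short* if it has at most $2\ell$ edges.

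The expected number of subgraphs of $G'$ with $v\le4\ell$ cities and $v+1$ edges is at most
$$(4\ell/n)(32\ell^3K)^{4\ell+1}\le(4\ell/n)K^{82d}=o(1).$$
So whp the short cycles are vertex-disjoint, and no other edge of $G'$ has both ends on short cycles.

Let $J$ consist of the edges with cost in $[K,2K]$ that lie on no short cycle. By (20), a random graph with edge probability $p>L^4/n$ whp remains Hamiltonian after the deletion of any subgraph of maximum degree at most $np/3$. So whp $J$ contains a tour. Let $T$ be the first one in a fixed ordering of all tours. Since whp $c(T^*)\le D_0n$, we have $c(T)\ge Kn\ge\sqrt K\,c(T^*)$.

Suppose $S\in N(T)$ is cheaper than $T$ and has $j$ new edges. Their total cost is below $2Kj$.

Case 1: $j\le\ell$. The symmetric difference of $S$ and $T$ lies in $G'$, has even degrees, and has at most $2\ell$ edges. So an edge of $T$ lies on a short cycle, which is impossible.

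Case 2: $j>\ell$. Fewer than $j/4$ new edges lie outside $G'$. At most $j/2$ lie on short cycles, because consecutive new edges of an alternating closed trail are joined by an edge of $T$. So some set $H$ of $\lceil j/4\rceil$ new edges lies in $G'$ and on no short cycle.

Deleting $H$ changes neither the short cycles nor $T$. Thus $H$ belongs to a list of at most $n^d2^j$ sets determined by $G'-H$. By Lemma 2, this case has probability at most
$$n^d\sum_{j>\ell}2^j(4\ell K/n)^{j/4}=o(1).$$
QED

## VII. Discussion

For the symmetric traveling salesman problem, the least size of a cost-independent neighborhood structure depends on the guarantee as follows.

| Guarantee for all local optima | Lower bound | Upper bound |
|---|---|---|
| Optimal for all costs (19, 22) | $\lfloor(n-2)/2\rfloor!$ | $n!$ |
| Optimal whp, uniform costs | $\exp(n^{0.09})$ | $\exp(n^{0.97})$ |
| Within a factor $1+o(1)$ whp, uniform costs | $\exp((\ln n)^{2-o(1)})$ | $\exp((\ln n)^{O(1)})$ |

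The upper bounds hold for all starting tours and all rules for choosing improvements. The lower bounds assert that a bad local optimum exists. They do not estimate the chance of reaching it from a random start, and they do not apply to neighborhoods built from the costs.

We have not determined the exact exponents. Theorems 2 and 3 place the least convergent exchange size between $n^{1/10-o(1)}$ and $n^{24/25+o(1)}$. We conjecture that it is $n^{1/2+o(1)}$, the length at which a randomly wandering alternating path first meets itself.

## Appendix

**Proof of Lemma 1:** If (a) fails for a set of size $a$, then that set has no $G_1$-edge to the cities outside some superset of size $9a$. There are at least $n/10$ such cities. So (a) fails with probability at most $\sum_{a\ge1}n^{9a}e^{-aL^2/10}=n^{-\omega(1)}$.

Condition on a graph $G_1$ satisfying (a). We claim that, with overwhelming probability, every Hamilton path $P$ of the complete graph can be made into a tour using at most $3L$ new edges, each of cost at most $2L^2$.

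Hold one end of $P$ fixed. A *rotation* adds a $G_1$-edge from the free end to a city $z$, and deletes the path edge leaving $z$ toward the free end. Let $X_j$ be the set of free ends obtainable by at most $j$ rotations. Every edge deleted in these rotations has an end in $X_j$.

Let $z$ be a $G_1$-neighbor of some $x\in X_j$, such that neither $z$ nor a $P$-neighbor of $z$ lies in $X_j$. The edges of $P$ at $z$ are still present in the path ending at $x$. So one more rotation puts a $P$-neighbor of $z$ in $X_{j+1}$. If $|X_j|\le n/10$, there are at least $6|X_j|$ such cities $z$, and hence $|X_{j+1}|\ge3|X_j|$.

Thus at most $L$ rotations give more than $n/10$ free ends. Hold each of them fixed in turn and rotate the other end. We obtain at least $n^2/200$ pairs of cities, each the ends of a Hamilton path with at most $2L$ new edges.

Given $G_1$, these pairs independently cost at most $2L^2$, each with probability at least $L^2/n$. All of them fail with probability at most $\exp(-nL^2/200)$. A union bound over at most $n!$ paths proves the claim.

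Now take a 2-matching with $r$ components. Delete one edge from each cycle, and join the resulting paths into a tour by $r$ temporary edges. While a temporary edge remains, delete it and apply the claim. This takes at most $r$ rounds. It adds at most $3Lr$ edges, of total cost at most $6L^3r$. QED
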